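\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Wh}{\widehat{W}}

\title{How Many Ground-truth Labelings Are Compatible with $k$ AUC Values?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle that reports the Area Under the ROC Curve (AUC) of a contestant's guesses leaks information about the test labels. Whitehill showed that the labelings compatible with one AUC value correspond to the points of a truncated discrete simplex, and he asked how several queries prune this set. We extend his count to $k$ queries. For independent random guesses on $n$ examples, the fraction of compatible labelings is asymptotic to the product of the $k$ single-query fractions, provided that $k=o(\sqrt n)$ and the predicted number of labelings is large. The scale $\sqrt n$ is best possible. Up to a factor $e^{O(1+k^2/n)}$, the formula remains valid until only one labeling is left. If the smaller class has $m\to\infty$ examples, this happens after $(1+o(1))\log\binom nm/\log(n\sqrt m)$ queries, and no adaptive contestant is asymptotically faster. Finally, we construct $(2/3+o(1))\,n/\log_2 n$ fixed vectors of guesses whose AUCs reveal every labeling in polynomial time. The constant $2/3$ is optimal.
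\end{abstract}

\section{Introduction and Related Work}
A datamining contest usually lets each contestant submit guesses many times and returns a score for each submission. Every score rules out some labelings of the test set, and after enough submissions the leaderboard no longer measures the quality of a classifier \cite{BH15,W16}. To set a limit on submissions, an organizer needs to know how quickly the set of possible labelings shrinks.

{\bf AUC}: The AUC depends on the guesses only through the way they rank the examples. Suppose that three of six examples are positive, so that $20$ labelings are possible. A contestant gives the examples the ranks $(1,2,3,4,5,6)$ and is told that the AUC is $5/9$. The set of positive examples must then be $\{1,4,6\}$, $\{2,3,6\}$ or $\{2,4,5\}$. If the ranks $(4,1,6,2,3,5)$ also receive the score $5/9$, then only $\{1,4,6\}$ remains. In general, how many labelings remain after $k$ answers? When does only one remain, and can a careful choice of guesses bring that moment forward?

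{\bf Related work}:
Our starting point is the main theorem of Whitehill \cite{W17}, which identifies the labelings compatible with one AUC value with the integer partitions that fit in a rectangle. These numbers also give the null distribution of the Mann--Whitney statistic \cite{MW47}, and their asymptotics were studied by Tak\'acs \cite{T86} and by Melczer, Panova and Pemantle \cite{MPP20}. All of this concerns one query; multiple queries are posed as a problem in \cite{W17}. The later version \cite{W19} recovers all labels through pairs of queries. Aggarwal et al.\ \cite{A20} put the cost of that attack at no more than $2n$ queries and ask whether it can be reduced to one, as it can for the log-loss \cite{A20,A21}. Counting the possible answers shows that at least $(1/2-o(1))n/\log_2n$ queries are needed. We know of no earlier asymptotic count for a growing number of queries, and of no earlier determination of the optimal number of queries.

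A related problem is coin weighing, in which a query returns the number of positive examples in a chosen subset \cite{ER63,L65,CM66,B09}; see \cite{M23} for its history and \cite{SC17} for random subsets. There the weights of different examples can be chosen independently. In an AUC query they must form a permutation of $1,\ldots,n$. We indicate below where we borrow from that literature.

{\bf Contributions}:
(1) We prove a product formula for the number of labelings compatible with $k$ random queries. It reduces to Whitehill's count when $k=1$, and we find the scale of $k$ at which it ceases to be asymptotically exact (Theorem \ref{thm:main}).
(2) We locate the number of random queries at which the labeling becomes unique (Corollary \ref{cor:threshold}), and show that it is asymptotically optimal among all adaptive strategies (Theorem \ref{thm:adaptive} and Corollary \ref{cor:complexity}).
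(3) We give a deterministic polynomial-time attack that uses an asymptotically optimal number of queries in the worst case (Theorem \ref{thm:explicit}).

\section{Notation and Assumptions}
The ground-truth labeling $\y\in\{0,1\}^n$ has $n_1\ge1$ ones and $n_0=n-n_1\ge1$ zeros. As in \cite{W17}, the oracle reports the exact AUC on the whole test set. The entries of a vector of guesses are distinct, except in Section \ref{sec:adaptive}, where ties are allowed. We identify such a vector with its \emph{ranking}, the permutation $\tau$ of $\{1,\ldots,n\}$ in which $\tau(i)$ is the rank of the $i$th guess from the bottom. A \emph{random ranking} is a uniformly random permutation.

Until Section \ref{sec:explicit} we count labelings with a fixed $n_1$, as the main theorem of \cite{W17} does. (Two queries suffice to learn $n_1$; see Proposition \ref{prop:n1}.) Exchanging the classes replaces each AUC by one minus itself, so we may assume that $m:=n_1\le n/2$. We write $\mathcal Y$ for the set of labelings with $m$ ones, and put
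\[
N=|\mathcal Y|=\binom nm,\qquad \sigma=n\sqrt m,\qquad \kappa=\frac{\log N}{\log\sigma},\qquad \lambda=\log n .
\]
Logarithms are natural unless a base is shown. Note that $(n/m)^m\le N\le(en/m)^m$ and $\kappa\le m$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Asymptotic notation refers to $n\to\infty$.

\section{AUC Accuracy Metric}
Let $d$ be the number of pairs, one example from each class, that $\tau$ puts in the wrong order. The rank of a positive example is one more than the number of examples below it. Summing over the positive examples gives
\begin{equation}\label{eq:auc}
\mathrm{AUC}=1-\frac d{n_0n_1}=\frac1{n_0n_1}\Big(\sum_i\tau(i)y_i-\frac{n_1(n_1+1)}2\Big).
\end{equation}
Thus on $\mathcal Y$ the AUC carries the same information as the centered rank sum
\[
R(\y)=\sum_i\Big(\tau(i)-\frac{n+1}2\Big)y_i=\frac{n_0n_1}2-d .
\]
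Theorem 1 of \cite{W17} puts the labelings in $\mathcal Y$ with a given $d$ in bijection with the partitions of $d$ into at most $n_1$ parts of size at most $n_0$. Call their number $v(n_0,n_1,d)$. We use two classical facts. First \cite[Theorem 3.1]{An76},
\begin{equation}\label{eq:gauss}
\sum_dv(n_0,n_1,d)\,x^d=\prod_{i=1}^{n_1}\frac{1-x^{n_0+i}}{1-x^i}.
\end{equation}
Second, the sequence $v(n_0,n_1,d)$ is unimodal and symmetric about $d=n_0n_1/2$ \cite{S78}.

Put $p(a)=v(n_0,n_1,n_0n_1/2-a)/N$. This is the distribution of $R(\y)$ when $\tau$ is fixed and $\y$ is uniform on $\mathcal Y$, and also when $\y$ is fixed and $\tau$ is random. For a random ranking and a real vector $u$ with average entry $\bar u$, one has
\begin{equation}\label{eq:var}
\Var\sum_iu_i\tau(i)=\frac{n(n+1)}{12}\sum_i(u_i-\bar u)^2 .
\end{equation}
So $p$ has mean $0$ and variance $s^2=m(n-m)(n+1)/12$, where $\sigma^2/24\le s^2\le\sigma^2$.

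\section{Computing the Number of Binary Labelings Compatible with $k$ AUC Values}
\label{sec:count}
Throughout this section, apart from Example \ref{ex:small}, $n$ is sufficiently large and
\begin{equation}\label{eq:range}
(\log n)^3\le m\le n/2,\qquad 1\le k\le2\kappa .
\end{equation}
All $o(1)$ terms are uniform over this range. The upper limit on $k$ lies beyond the point at which the labeling becomes unique. We fix $\y\in\mathcal Y$ and independent random rankings $\tau_1,\ldots,\tau_k$. We write $R_t$ for the centered rank sum under $\tau_t$, and $d_t$ for the number of pairs that $\tau_t$ misclassifies with respect to $\y$.

{\bf Intuition}: Query $t$ alone retains a fraction $p(R_t(\y))$ of all labelings. If the queries acted independently, these fractions would multiply. The obstacle is that the chance that a rival labeling $\y'$ passes a query depends on its overlap with $\y$, and this dependence is raised to the power $k$. An error term from a normal approximation would be raised to the power $k$ as well, so we compare neighboring overlaps directly. A single swap in $\y'$ changes a suitably normalized chance of passing by $O(1/m)$, and the average of this chance over all $\y'$ is at most $1$. The overlap fluctuates by $O(m/\sqrt n)$, so the queries act almost independently until $k$ reaches $\sqrt n$.

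\begin{definition}
The \textbf{compatible count} and the \textbf{predicted count} are
\[
W=\big|\{\y'\in\mathcal Y: R_t(\y')=R_t(\y)\text{ for all }t\le k\}\big|,\qquad
\Wh=N\prod_{t=1}^k\frac{v(n_0,n_1,d_t)}N=N\prod_{t=1}^kp(R_t(\y)).
\]
\end{definition}

\begin{example}\label{ex:small}
For $k=1$, Whitehill's theorem says that $W=\Wh$. After the two queries in the introduction, $W=1$ and $\Wh=20\,(3/20)^2=0.45$.
\end{example}

\begin{definition}
A labeling $\y'\in\mathcal Y$ is at \textbf{distance} $j$ if it has $m-j$ ones in common with $\y$. Let $w_j=\binom mj\binom{n-m}j/N$ be the fraction of labelings at distance $j$. The mean distance is $\bar j=m(n-m)/n$. The sets of \textbf{typical distances} and \textbf{typical answers} are
\[
J=\{j\in\{0,\ldots,m\}:|j-\bar j|\le\bar j/100\},\qquad
\mathcal A=\{a\in\tfrac12n_0n_1+\mathbb Z:|a|\le2s\sqrt\lambda\}.
\]
\end{definition}

We begin with estimates for a single random ranking $\tau$.

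\begin{proposition}\label{prop:mgf}
Let $u\in[0,2]^n$ and $X=\sum_iu_i(\tau(i)-(n+1)/2)$. Then for all real $\beta$,
\[
\E e^{\beta X}\le\exp\big(\tfrac34\beta^2e^{|\beta|n}\Var X\big).
\]
\end{proposition}
\begin{proof}
Reveal the examples of rank $n,n-1,\ldots,1$ in turn, and consider the martingale of conditional expectations of $X$. Suppose that a set $U$ of $\ell$ examples remains, and let $\bar u_U$ be the average of $u$ over $U$. If $i\in U$ receives rank $\ell$, the increment is
\[
\ell u_i+\frac\ell2(\ell\bar u_U-u_i)-\frac{\ell(\ell+1)}2\bar u_U=\frac\ell2(u_i-\bar u_U).
\]
Its absolute value is at most $n$. Its conditional variance is $\frac\ell4\sum_{i\in U}(u_i-\bar u_U)^2\le\frac\ell4\sum_{i=1}^n(u_i-\bar u)^2$. By \eqref{eq:var}, these bounds sum to $\frac32\Var X$. Now apply $e^x\le1+x+x^2e^{|x|}/2$ to each increment.
\end{proof}

\begin{proposition}\label{prop:lower}
We have $\E(R(\y)/s)^4\le C$ and $\PP(R(\y)\notin\mathcal A)\le3/n^2$. For every $a\in\mathcal A$,
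\[
p(a)\ge\frac cs\,e^{-0.6(a/s)^2}.
\]
\end{proposition}
\begin{proof}
Put $Z=R(\y)/s$ and $\phi(x)=\sinh(x)/x$. By \eqref{eq:gauss},
\[
M(x):=\E e^{xZ}=\prod_{i=1}^m\frac{\phi(x(n-m+i)/2s)}{\phi(xi/2s)}.
\]
Since $\log\phi(x)=x^2/6+O(x^4)$ and $\Var Z=1$, we get $\log M(x)=x^2/2+O(x^4/m)$. Hence $M(x)=(1+o(1))e^{x^2/2}$ for $|x|\le3\sqrt\lambda$. The moment bound follows from $x=\pm1$, and the tail bound from Markov's inequality with $x=\pm2\sqrt\lambda$.

By symmetry, let $z=a/s\ge0$. Put $x=z+2$ and reweight the law of $Z$ by $e^{xZ}/M(x)$. Under the new law, $e^{Z-x}$ and $e^{x-Z}$ both have mean $e^{1/2}+o(1)$. So $|Z-x|>2$ has probability at most $2e^{-3/2}+o(1)\le1/2$. Returning to the original law,
\[
\PP(z\le Z\le z+4)\ge\tfrac12M(x)e^{-x(x+2)}\ge ce^{-z^2/2-4z}\ge ce^{-0.6z^2}.
\]
By unimodality, the left side is at most $(4s+1)p(a)$.
\end{proof}

The next estimate controls characteristic functions. Estimates of this type for rank statistics are well established (see, e.g., \cite{vZ82}); we prove the form that we need. Put $\psi(\theta)=\min(1,n^2\theta^2)$.

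\begin{proposition}\label{prop:fourier}
Fix $r\le n/16$ disjoint pairs of examples, and let $b_l$ be the absolute difference of the two ranks in pair $l$. For all $\theta_1,\ldots,\theta_r\in[-\frac12,\frac12]$,
\[
\E\exp\Big(-\frac14\sum_l\sin^2(\pi\theta_lb_l)\Big)\le\exp\Big(-c\sum_l\psi(\theta_l)\Big).
\]
\end{proposition}
\begin{proof}
Condition on the ranks in the pairs before pair $l$, and on the rank $x$ of the first member of pair $l$. It suffices to bound the conditional mean of the $l$th factor by $e^{-c\psi}$, where $\theta=\theta_l\ne0$ and $\psi=\psi(\theta)$.

Let $\|\cdot\|$ denote distance to the nearest integer, and call a rank $x'$ good if $\|(x-x')\theta\|\ge\sqrt\psi/8$. The integer $h=\lfloor\frac12\min(n,1/|\theta|)\rfloor$ satisfies $1\le h\le n/2$ and $\|h\theta\|=h|\theta|\ge\sqrt\psi/4$. So for each $x'\le n-h$, at least one of $x'$ and $x'+h$ is good. Hence at least $n/4$ ranks are good, and at least $n/8$ of them are still unused. If the second member receives a good rank, then $\sin^2(\pi\theta b_l)\ge4\|\theta b_l\|^2\ge\psi/16$. The conditional mean is therefore at most $1-\frac18(1-e^{-\psi/64})\le e^{-c\psi}$.
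\end{proof}

Splitting the integrals at $|\theta|=1/n$ shows that, for $\lambda^2/10\le r\le n$,
\begin{equation}\label{eq:int}
\int_{-1/2}^{1/2}e^{-cr\psi(\theta)}\,d\theta\le\frac C{n\sqrt r},\qquad
\int_{-1/2}^{1/2}|\theta|e^{-cr\psi(\theta)}\,d\theta\le\frac C{n^2r}.
\end{equation}
To use Proposition \ref{prop:fourier}, we will \emph{condition up to swaps}. This means that we reveal the unordered set of ranks in each chosen pair, and the ranks of all other examples. The orders within the pairs are then given by independent uniform signs $\xi_l$.

\begin{proposition}\label{prop:collision}
We have $p(a)\le C/s$ for all $a$. If $\y'$ is at distance $j$, then $\PP(R(\y')=R(\y))$ is at most $C/(n\sqrt j)$ when $j\ge\lambda^2$, and at most $2/n$ when $1\le j\le n/4$. The last bound holds for every $m$.
\end{proposition}
\begin{proof}
For the first claim, choose $\lfloor m/8\rfloor$ disjoint pairs, each with one positive and one negative example, and condition up to swaps. Then $R(\y)$ is a constant plus $\sum_l\xi_lb_l/2$. By Fourier inversion, this sum takes any given value with probability at most $\int_{-1/2}^{1/2}\prod_l|\cos(\pi\theta b_l)|\,d\theta$. Now use $|\cos x|\le e^{-\sin^2(x)/4}$, Proposition \ref{prop:fourier} and \eqref{eq:int}.

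For the second claim, choose $\lfloor j/8\rfloor$ disjoint pairs on which $\y-\y'$ takes the values $1$ and $-1$. Then $R(\y)-R(\y')$ is a constant plus $\sum_l\xi_lb_l$, and the same argument applies.

For the third claim, reveal the ranks of all but one of the $2j$ examples on which the labelings differ. At most one of the $n-2j+1$ remaining ranks for the last example gives equality.
\end{proof}

We now come to the main estimate. For $\y'$ at distance $j$, put
\[
p_j(a)=\PP(R(\y)=R(\y')=a),\qquad \chi_j=\sum_{a\in\mathcal A}\frac{p_j(a)}{p(a)} .
\]
By symmetry these depend on $\y'$ only through $j$. For each fixed ranking, a fraction $p(a)$ of all $\y'$ have $R(\y')=a$. Hence $\sum_jw_jp_j(a)=p(a)^2$, and so
\begin{equation}\label{eq:mean}
\sum_jw_j\chi_j\le1 .
\end{equation}

\begin{proposition}\label{prop:swap}
If $j-1$ and $j$ both belong to $J$, then $|\chi_{j-1}-\chi_j|\le C/m$.
\end{proposition}
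\begin{proof}
Let $\y'$ be at distance $j$, and give example $i$ the type $y_iy'_i$. Types $10$ and $01$ each occur $j\ge0.49m$ times, and type $00$ occurs $n-m-j\ge0.49m$ times. Let pair $0$ consist of one example of type $10$ and one of type $01$. Swapping the two entries of $\y'$ on this pair gives a labeling $\y''$ at distance $j-1$. Put $r=\lfloor m/100\rfloor$. Choose a family $I$ of $r$ pairs of types $(10,00)$ and a family $I'$ of $r$ pairs of types $(01,00)$, so that all $2r+1$ pairs are disjoint.

{\bf The difference factors}: Condition up to swaps on these pairs. Then
\[
R(\y)=A+\tfrac12\xi_0b_0+V,\qquad R(\y')=A'-\tfrac12\xi_0b_0+V',\qquad R(\y'')=A'+\tfrac12\xi_0b_0+V'.
\]
Here $A$ and $A'$ are the conditional means of $R(\y)$ and $R(\y')$, while $V=\sum_{l\in I}\xi_lb_l/2$ and $V'=\sum_{l\in I'}\xi_lb_l/2$. Let $f$ and $g$ be the conditional probability mass functions of $V$ and $V'$. Write $\nabla f(x)=f(x-b_0/2)-f(x+b_0/2)$, and likewise for $g$. The variables $\xi_0,V,V'$ are conditionally independent, so averaging over $\xi_0$ gives
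\begin{equation}\label{eq:factor}
p_{j-1}(a)-p_j(a)=\tfrac12\,\E\big[\nabla f(a-A)\,\nabla g(a-A')\big].
\end{equation}

{\bf Bounding each factor}: Fix $a\in\mathcal A$, and put $z=a/s$ and $\beta=z/(1.6s)$. Then $|\beta|n\le C\sqrt{\lambda/m}=o(1)$. For $\zeta=\beta+2\pi\mathrm i\theta$ we have
\[
\sum_x\nabla f(x)e^{\zeta x}=2\sinh(\zeta b_0/2)\prod_{l\in I}\cosh(\zeta b_l/2).
\]
Here $|2\sinh(\zeta b_0/2)|\le2n|\zeta|$. For real $x,x'$ with $|x|\le1/2$, we also have
\[
|\cosh(x+\mathrm ix')|^2=\cosh^2x-\sin^2x'\le\exp(x^2-\tfrac12\sin^2x').
\]
Since $\nabla f$ is supported on one coset of $\mathbb Z$, Fourier inversion yields
\[
|\nabla f(x)|\le2n\,e^{-\beta x+r\beta^2n^2/8}\int_{-1/2}^{1/2}|\zeta|\,\Phi_I(\theta)\,d\theta,\qquad
\Phi_I(\theta)=\exp\Big(-\frac14\sum_{l\in I}\sin^2(\pi\theta b_l)\Big).
\]
The same bound holds for $g$ with $I'$. Note that $rn^2/4\le0.06s^2$. With $\zeta'=\beta+2\pi\mathrm i\theta'$, equation \eqref{eq:factor} now gives
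\begin{equation}\label{eq:double}
|p_{j-1}(a)-p_j(a)|\le2n^2e^{-2\beta a+0.06\beta^2s^2}\iint|\zeta||\zeta'|\,\E\big[e^{\beta(A+A')}\Phi_I(\theta)\Phi_{I'}(\theta')\big]\,d\theta\,d\theta'.
\end{equation}

{\bf Taking the expectation}: We apply H\"older's inequality with exponents $1.01$ and $101$. By \eqref{eq:var},
\[
\Var(R(\y)+R(\y'))=2s^2(2-j/\bar j)\le2.02s^2 .
\]
Conditional Jensen's inequality and Proposition \ref{prop:mgf}, with $u=\y+\y'$, give
\[
\big(\E e^{1.01\beta(A+A')}\big)^{1/1.01}\le\exp\big((\tfrac34\cdot1.01\cdot2.02+o(1))\beta^2s^2\big)\le e^{1.54\beta^2s^2}.
\]
Since $0\le\Phi_I\Phi_{I'}\le1$, Proposition \ref{prop:fourier} gives
\[
\big(\E[(\Phi_I(\theta)\Phi_{I'}(\theta'))^{101}]\big)^{1/101}\le e^{-cm(\psi(\theta)+\psi(\theta'))}.
\]
By \eqref{eq:int}, $\int|\zeta|e^{-cm\psi(\theta)}\,d\theta\le C(1+|z|)/s^2$. Also $-2\beta a+1.6\beta^2s^2=-0.625z^2$ and $n^2/s^2\le24/m$. Substituting in \eqref{eq:double},
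\[
|p_{j-1}(a)-p_j(a)|\le\frac C{ms^2}(1+z^2)e^{-0.625z^2}.
\]
Finally, we divide by the lower bound of Proposition \ref{prop:lower} and sum over $a$:
\[
|\chi_{j-1}-\chi_j|\le\frac C{ms}\sum_{a\in\mathcal A}\big(1+(a/s)^2\big)e^{-0.025(a/s)^2}\le\frac Cm.\qedhere
\]
\end{proof}

Write $W=1+W_J+W'$, where $W_J$ counts the compatible labelings at typical distances and $W'$ counts the remaining ones other than $\y$. Let $\mathcal E$ be the event that $R_t(\y)\in\mathcal A$ for all $t$. By Proposition \ref{prop:lower}, $\PP(\mathcal E)=1-o(1)$.

\begin{proposition}\label{prop:atypical}
We have $\sum_{j\notin J}w_j\le N^{-c}$. With probability $1-o(1)$,
\[
\Wh\ge N^{1-o(1)}\sigma^{-k}\qquad\text{and}\qquad W'\le N^{-c}\,\Wh .
\]
\end{proposition}
\begin{proof}
Put $\alpha=m/n$. The overlap $m-j$ of a uniform labeling with $\y$ is hypergeometric with mean $\alpha m$. If $j\notin J$, it deviates from this mean by more than $m/200$. If $\alpha$ is below a sufficiently small absolute constant, the overlap must then exceed $m/200$. By a union bound, this has probability at most
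\[
2^m\alpha^{m/200}\le(\alpha/e)^{m/400}\le N^{-1/400}.
\]
For larger $\alpha$ we have $\log N\le Cm$. Hoeffding's inequality for sampling without replacement \cite{H63} then bounds the probability by $2e^{-2m/200^2}\le N^{-c}$.

Since $k\le2\log N/\lambda$, any factor $\lambda^{O(k)}$ is $N^{o(1)}$. By Markov's inequality, $\sum_t(R_t(\y)/s)^2\le k\log\lambda$ with probability $1-o(1)$. When this and $\mathcal E$ hold, Proposition \ref{prop:lower} gives the bound on $\Wh$.

Consider first the distances $j\notin J$ with $j\ge m/\lambda\ge\lambda^2$. By Proposition \ref{prop:collision}, their expected contribution to $W'$ is at most $N^{1-c}(C\sqrt\lambda/\sigma)^k=N^{1-c+o(1)}\sigma^{-k}$. By Markov's inequality, they contribute at most $N^{-c/2}\Wh$ with probability $1-o(1)$.

The number of labelings at distances $1\le j<m/\lambda$ is at most $(en\lambda/m)^{2m/\lambda}=N^{o(1)}$. If $k\le\kappa/2$, then $N\sigma^{-k}\ge N^{1/2}$, so this number is at most $N^{-1/3}\Wh$ with probability $1-o(1)$. If $k>\kappa/2$, the probability that any of these labelings is compatible is at most $N^{o(1)}(2/n)^k\le N^{-1/3+o(1)}$, because $n\ge\sigma^{2/3}$.
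\end{proof}

\begin{theorem}\label{thm:main}
Let $m$ and $k$ satisfy \eqref{eq:range}. Fix any labeling $\y\in\mathcal Y$, and submit $k$ independent random rankings.
\begin{enumerate}
\item[(a)] For every $\varepsilon\in(0,1)$, with probability at least $1-2\varepsilon-o(1)$,
\[
\varepsilon\,\Wh\ \le\ W\ \le\ 1+\frac C\varepsilon\,e^{Ck^2/n}\,\Wh .
\]
\item[(b)] Suppose that $k=o(\sqrt n)$ and that $\Wh\to\infty$ in probability. (The second condition holds if $k\le(1-\delta)\kappa$ for a fixed $\delta>0$.) Then with probability $1-o(1)$,
\[
W=(1+o(1))\binom n{n_1}^{1-k}\prod_{t=1}^kv(n_0,n_1,d_t).
\]
\item[(c)] If $k/\sqrt n\to\infty$, then $W/\Wh\to\infty$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Two expectations}: The law of $(W,\Wh)$ is the same for every $\y$, so we may take $\y$ uniform on $\mathcal Y$ when convenient. Given the rankings, a vector of answers $(a_1,\ldots,a_k)$ then occurs with probability $W/N$. Summing over the vectors that occur,
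\begin{equation}\label{eq:inverse}
\E[\Wh/W]\le\sum_{a_1,\ldots,a_k}\prod_tp(a_t)=1 .
\end{equation}

In the other direction, summing over $\y'$ and using the independence of the rankings gives
\[
\E[\mathbf 1_{\mathcal E}W_J/\Wh]=\sum_{j\in J}w_j\chi_j^k .
\]
The set $J$ is an interval, so Proposition \ref{prop:swap} gives $\chi_j\le\chi_i+C|i-j|/m$ for $i,j\in J$. Multiply by $w_i$ and sum over $i\in J$. The distribution $(w_i)$ has variance at most $m^2/n$. Hence \eqref{eq:mean} and Proposition \ref{prop:atypical} give
\[
(1-N^{-c})\chi_j\le1+\frac C{\sqrt n}+\frac{C|j-\bar j|}m .
\]
As $kN^{-c}=o(1)$, it follows that $\chi_j^k\le(1+o(1))e^{Ck/\sqrt n}e^{x|j-\bar j|}$, where $x=Ck/m=O(1)$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \cite[Theorem 4]{H63}. Therefore
\[
\sum_jw_je^{\pm x(j-\bar j)}\le\exp\Big(\frac{m^2}n(e^x-1-x)\Big)\le e^{Ck^2/n}.
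\]
Using $e^{|u|}\le2\cosh u-1+|u|$, we get $\sum_jw_je^{x|j-\bar j|}\le2e^{Ck^2/n}-1+Ck/\sqrt n$. Altogether,
\begin{equation}\label{eq:direct}
\E[\mathbf 1_{\mathcal E}W_J/\Wh]\le(1+o(1))\exp\big(Ck/\sqrt n+Ck^2/n\big).
\end{equation}

{\bf Part (a)}: Apply Markov's inequality to \eqref{eq:inverse} and to \eqref{eq:direct}, and use $k/\sqrt n\le1+k^2/n$. Then add the bound on $W'$ from Proposition \ref{prop:atypical}.

{\bf Part (b)}: The claim in parentheses follows from Proposition \ref{prop:atypical}. Put $X=W/\Wh$. There is an event $\mathcal E'\subseteq\mathcal E$ of probability $1-o(1)$ on which $(1+W')/\Wh$ is bounded by a deterministic $o(1)$. By \eqref{eq:inverse} and \eqref{eq:direct},
\[
\E\big[\mathbf 1_{\mathcal E'}(X+X^{-1}-2)\big]\le(1+o(1))+1-2\PP(\mathcal E')=o(1).
\]
The function $x+x^{-1}-2$ is nonnegative for $x>0$ and is bounded away from $0$ outside each neighborhood of $1$. Hence $X\to1$ in probability.

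{\bf Part (c)}: Take $\y$ uniform, and let $P$ be the joint law of the rankings and the answers. Let $Q$ be the law in which the answers are instead drawn from $p$, independently of each other and of the rankings. Then $dP/dQ=W/\Wh$. We will find an event $\mathcal B$ with $P(\mathcal B)\to1$ and $Q(\mathcal B)\to0$. This suffices, since $P(W\le K\Wh)\le P(\mathcal B^c)+KQ(\mathcal B)$ for every fixed $K$.

Let $z_t$ be the $t$th centered rank sum divided by $s$. Let $\mathbf x_t$ be the vector $\tau_t$, centered and scaled to unit length. Define
\[
T=\sum_{t<t'}\langle\mathbf x_t,\mathbf x_{t'}\rangle z_tz_{t'},\qquad \eta=\frac1{n-1}\binom k2\to\infty .
\]
The matrix $\E[\mathbf x_t\mathbf x_t^{\top}]$ is $1/(n-1)$ times the orthogonal projection onto the vectors with sum zero. So under $Q$, the statistic $T$ has mean $0$ and variance $\eta$.

Under $P$, condition on $\y$. Then $z_t=\sqrt{n-1}\,\langle\mathbf x_t,\mathbf e\rangle$ for a fixed unit vector $\mathbf e$ with sum zero. The summand $h=\langle\mathbf x_1,\mathbf x_2\rangle z_1z_2$ satisfies $\E[h\mid\tau_1]=z_1^2/(n-1)$, so $\E T=\eta$. Proposition \ref{prop:mgf}, with $u=\tau_2/n$ and $\beta=\pm(\Var X)^{-1/2}$ in the notation used there, gives $\E\langle\mathbf x_1,\mathbf x_2\rangle^4\le C/n^2$. Since $\E z_t^4\le C$, the Cauchy--Schwarz inequality gives $\E h^2\le C/n$. Summands with disjoint index pairs are independent, and $k\le n$. Hence
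\[
\Var T\le k^2\,\E h^2+k^3\,\frac{\E z_1^4}{(n-1)^2}\le C\eta .
\]
By Chebyshev's inequality, $\mathcal B=\{T\ge\eta/2\}$ has the required properties.
\end{proof}

Since $\kappa\le n/\log n$, the factor $e^{Ck^2/n}$ amounts to at most $1+O(1/\log n)$ per query over the whole range \eqref{eq:range}.

\subsection{When does only one labeling remain?}
Let $H=-\sum_ap(a)\log p(a)$ be the entropy of one answer, and put $k^*=(\log N)/H$. Both can be computed from the numbers $v(n_0,n_1,d)$. In the next statement $k$ may exceed $2\kappa$.

\begin{corollary}\label{cor:threshold}
Let $(\log n)^3\le m\le n/2$, and let $\omega\to\infty$ arbitrarily slowly. Then $k^*=(1+O(1/\log n))\kappa$. If $k\le k^*-\omega\sqrt\kappa/\log n$, then $W\to\infty$ in probability. If $k\ge k^*+\omega(\sqrt\kappa+\kappa^2/n)/\log n$, then $W=1$ with probability $1-o(1)$.
\end{corollary}
\begin{proof}
By Propositions \ref{prop:lower} and \ref{prop:collision}, $|\log(sp(a))|\le C(1+(a/s)^2)$ for $a\in\mathcal A$. For the other attainable answers, whose total probability is at most $3/n^2$, this quantity is at most $n$. Hence $\E\log^2(sp(R(\y)))\le C$. It follows that $H=\log\sigma+O(1)$, and that $\log\Wh$ has mean $(k^*-k)H$ and variance $O(k)$.

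In the first case, Chebyshev's inequality gives $\Wh\to\infty$ in probability. In the second case we may decrease $k$ and $\omega$ so that $k\le2\kappa$, because $W$ is nonincreasing in $k$. Then $e^{Ck^2/n}\Wh\to0$ in probability. In both cases the conclusion follows from Theorem \ref{thm:main}(a).
\end{proof}

\section{Decay of $W$ in $k$ for Adaptively Chosen Guesses}
\label{sec:adaptive}
Each random query divides the number of compatible labelings by about $\sigma=n\sqrt m$. A query has about $nm$ possible answers, however, so a contestant who uses earlier answers might hope to do much better. We show that the gain is at most a factor $O(\sqrt{\log n})$ per query.

A \emph{strategy} chooses each vector of guesses as a function of the earlier answers. Ties are now allowed, and a tied pair counts as half correct. Then \eqref{eq:auc} holds with $\tau(i)$ equal to the average rank of the examples tied with $i$, which is a multiple of $1/2$ in $[1,n]$. A strategy with $k$ queries partitions $\mathcal Y$ into classes according to the answers. Let $W(\y)$ be the size of the class of $\y$.

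Bounding the information in an answer by its spread goes back to the non-adaptive argument of \cite{ER63}. To handle adaptivity we follow the posterior distribution, in the spirit of \cite{PW13,RV16}. We write $\Ent$ for Shannon entropy and use two standard facts \cite{CT06}. One is Pinsker's inequality, $\|\mu-\mu'\|_1^2\le2\,\mathrm{KL}(\mu\|\mu')$. The other is that an integer-valued random variable $Z$ has entropy at most $\frac12\log(2\pi e(\Var Z+\frac1{12}))$. We also need the following known case of entropic independence \cite{AJKPV22}, whose short proof we include.

\begin{proposition}\label{prop:entropy}
Let $F\subseteq\mathcal Y$ be nonempty, and let $m\mu$ be the average of its elements, so that $\mu$ is a probability vector. Then $m(\log n-\Ent(\mu))\le\log(N/|F|)$.
\end{proposition}
\begin{proof}
The inequality of arithmetic and geometric means, followed by Maclaurin's inequality, gives
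\[
|F|\,e^{-m\Ent(\mu)}\le\sum_{\y\in F}\prod_{i:y_i=1}\mu_i\le\sum_{\y\in\mathcal Y}\prod_{i:y_i=1}\mu_i\le Nn^{-m}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:adaptive}
Let $1\le m\le n/2$, $k\ge1$ and $n^{-k}\le\varepsilon\le1$. For every strategy with $k$ queries, fewer than $\varepsilon N$ labelings $\y\in\mathcal Y$ satisfy
\[
W(\y)<\frac{\varepsilon N}{(11\,n\sqrt{m\log n})^k}.
\]
\end{theorem}
\begin{proof}
Let $E$ be the set of these labelings, which is a union of classes. Suppose that $|E|\ge\varepsilon N$. Draw $\mathbf Y$ uniformly from $E$, and let $S_t=\langle\tau_t,\mathbf Y\rangle$. The entropy of $(S_1,\ldots,S_k)$ is
\begin{equation}\label{eq:big}
D=\E\log\frac{|E|}{W(\mathbf Y)}>k\log(11\sigma\sqrt\lambda).
\end{equation}
Each $S_t$ takes at most $2n_0n_1+1\le n^2$ values, so $D\le2k\lambda$. Hence
\[
\E\log(N/W(\mathbf Y))\le D+\log(1/\varepsilon)\le3k\lambda .
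\]

Let $\mu_t=\E[\mathbf Y\mid S_1,\ldots,S_t]/m$. This is a martingale of probability vectors. Since $\tau_t$ is determined by the earlier answers,
\[
\Delta_t:=S_t-\E[S_t\mid S_1,\ldots,S_{t-1}]=m\langle\tau_t,\mu_t-\mu_{t-1}\rangle .
\]
The entries of $\mu_t-\mu_{t-1}$ sum to zero, so $|\Delta_t|\le\frac12mn\|\mu_t-\mu_{t-1}\|_1$. Pinsker's inequality and the martingale property give
\[
\E\Delta_t^2\le\tfrac12m^2n^2\,\E\,\mathrm{KL}(\mu_t\|\mu_{t-1})=\tfrac12m^2n^2\,\E[\Ent(\mu_{t-1})-\Ent(\mu_t)].
\]
Given all the answers, $\mathbf Y$ is uniform on its class. Summing over $t$ and applying Proposition \ref{prop:entropy} to that class,
\[
\sum_t\E\Delta_t^2\le\tfrac12m^2n^2\,\E[\log n-\Ent(\mu_k)]\le\tfrac12\sigma^2\,\E\log\frac N{W(\mathbf Y)}\le\tfrac32k\sigma^2\lambda .
\]
Apply the entropy bound to the integer $2S_t$, conditionally on the earlier answers. The chain rule and the concavity of the logarithm then give
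\[
D\le\frac k2\log\Big(2\pi e\big(6\sigma^2\lambda+\tfrac1{12}\big)\Big)\le k\log(11\sigma\sqrt\lambda),
\]
which contradicts \eqref{eq:big}.
\end{proof}

\begin{corollary}\label{cor:complexity}
Fix $\delta\in(0,1)$ and let $m\to\infty$ with $m\le n/2$. For any $\y\in\mathcal Y$, the answers to $\lceil(1+\delta)\kappa\rceil$ random rankings determine $\y$ within $\mathcal Y$ with probability $1-o(1)$. Any strategy with at most $(1-\delta)\kappa$ queries, even a randomized one, identifies a uniformly random $\y\in\mathcal Y$ with probability $o(1)$.
\end{corollary}
\begin{proof}
For $m\ge\lambda^3$, the first claim follows from Corollary \ref{cor:threshold}. For $m<\lambda^3$ we have $\log\sigma=(1+o(1))\log(n/2)$. The last bound of Proposition \ref{prop:collision} then shows that the failure probability is at most $N(2/n)^k\le N^{-\delta+o(1)}$.

For the second claim, fix the random choices of the strategy. It succeeds with probability at most $\E[1/W(\y)]$. By Theorem \ref{thm:adaptive} with $\varepsilon=1/n$, this is at most $1/n+nN^{-\delta+o(1)}$. Since $m\to\infty$, we have $n=N^{o(1)}$, and the bound tends to $0$.
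\end{proof}

\section{An Explicit Construction}
\label{sec:explicit}
Random guesses determine the labels, but we know of no fast way to decode their answers. We now design guesses for which decoding is easy. The contestant is no longer assumed to know $n_1$.

\begin{proposition}\label{prop:n1}
Two fixed queries determine $n_1$.
\end{proposition}
\begin{proof}
Submit the rankings $(1,2,\ldots,n)$ and $(2,3,\ldots,n,1)$. The rank sum changes by $n_1-ny_n$. By \eqref{eq:auc}, the AUC changes by $1/n_0$ if $y_n=0$ and by $-1/n_1$ if $y_n=1$.
\end{proof}

The decoding by alternating sums below is adapted from constructions for coin weighing \cite{L65,CM66,B09}. Comparing the scores of two closely related rankings follows the idea of paired queries in \cite{W19}. The additional step is to realize alternating sums of size $n^{3/2-o(1)}$ while keeping every query a permutation.

\begin{theorem}\label{thm:explicit}
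Fix $\delta>0$ and let $n$ be sufficiently large. One can construct in polynomial time at most $(2/3+\delta)n/\log_2n$ rankings whose AUCs determine every nonconstant $\y\in\{0,1\}^n$, with polynomial-time decoding. No adaptive strategy determines every such $\y$ with $(2/3-\delta)n/\log_2n$ queries.
\end{theorem}
\begin{proof}
The last claim follows from Corollary \ref{cor:complexity} with $m=\lfloor n/2\rfloor$, for which $\kappa=(2/3+o(1))n/\log_2n$. For the construction, Proposition \ref{prop:n1} and \eqref{eq:auc} let us assume that each query returns the rank sum $\sum_i\tau(i)y_i$.

{\bf Groups}: Put $\nu=\log_2n$ and
\[
K=\lceil(2/3+\delta/2)n/\nu\rceil,\qquad g=\lfloor\nu/2-\nu^{2/3}\rfloor,\qquad B=2^{\lfloor\nu/4\rfloor-1},\qquad \ell=g-2+4\log_2B .
\]
Then $B^4\le n/16$ and $\ell=(3/2-o(1))\nu$. Identify each integer in $\{0,\ldots,K-1\}$ with the set of positions of the ones in its binary expansion. This family of sets is closed under taking subsets. Since $\log_2K=\nu-O(\log\nu)$, Chebyshev's inequality shows that all but $o(K)$ of the sets have at least $g$ elements.

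Divide the examples as evenly as possible into $\lceil n/\ell\rceil=(2/3+o(1))n/\nu$ groups, each of size between $10$ and $\ell$. Index the groups by distinct sets $a$ from the family with $|a|\ge g$. Partition the ranks $1,\ldots,n$ among the groups according to their sizes, so that each group owns a pair of ranks with difference $B^e$ for each $e=0,\ldots,4$. These $o(n)$ disjoint pairs can be chosen greedily: each difference has at least $n/2$ candidate pairs, and each used rank excludes at most two of them.

{\bf Rankings within a group}: Let group $a$ consist of the examples $i_0,\ldots,i_q$, where $q<\ell$, and call $i_0$ its leader. For $1\le j\le q$, write $2^{j-1}$ as a sum of copies of $B^e$, using the largest $e\le4$ with $B^e\le2^{j-1}$. The total number of copies, over all $j$, is at most
\[
\ell B+2^\ell/B^4=\ell B+2^{g-2}\le2^{g-1},
\]
because $B\le n^{1/4}$ and $2^g=n^{1/2-o(1)}$.

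Match the subsets of $a$ into $2^{|a|-1}\ge2^{g-1}$ couples $(x^+,x^-)$ with $|x^+|$ even and $|x^-|$ odd. To each subset $x\subseteq a$ we attach a bijection $\tau_{a,x}$ from the group to its ranks. Each copy of $B^e$ in $2^{j-1}$ receives its own couple. For that couple, choose $\tau_{a,x^+}$ so that the rank of $i_j$ exceeds that of $i_0$ by $B^e$, and obtain $\tau_{a,x^-}$ by swapping these two ranks. For each unused couple, use the same arbitrary bijection twice. If $S_a(x)$ denotes the group's rank sum under $\tau_{a,x}$, then
\begin{equation}\label{eq:binary}
\sum_{x\subseteq a}(-1)^{|x|}S_a(x)=\sum_{j=1}^q2^{j-1}(y_{i_j}-y_{i_0}).
\end{equation}
The differences $y_{i_j}-y_{i_0}$ lie either all in $\{0,1\}$ or all in $\{0,-1\}$. So the sign and the binary digits of \eqref{eq:binary} determine them.

{\bf Decoding the groups}: For each $x\in\{0,\ldots,K-1\}$, submit the ranking that agrees with $\tau_{a,x\cap a}$ on every group $a$. Its rank sum is $S(x)=\sum_aS_a(x\cap a)$. Process the groups in order of decreasing $|a|$, and for group $a$ compute
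\[
\sum_{x\subseteq a}(-1)^{|x|}S(x).
\]
A group $a'$ with $a\not\subseteq a'$ contributes zero, since adding or removing a fixed element of $a\setminus a'$ changes the sign and preserves $x\cap a'$. A group $a'\supsetneq a$ has already been processed, so we know the differences between its labels. They determine $S_{a'}$ up to an additive constant, because the sum of the group's ranks is fixed. The constant cancels in the alternating sum, so we can subtract the contribution of $a'$. What remains is \eqref{eq:binary}, which gives the differences in group $a$.

{\bf Linking the groups}: List the leaders in any order. It remains to compare consecutive leaders, and these comparisons form two matchings. Divide each matching into batches of at most $\lfloor\log_3n\rfloor$ pairs. For each batch, submit a ranking that puts its $e$th pair at ranks $3^e$ and $2\cdot3^e$, for $e=0,1,\ldots$. Also submit the same ranking with all these pairs swapped. The two rank sums differ by $\sum_e3^e\epsilon_e$, where $\epsilon_e\in\{-1,0,1\}$ is the difference of the labels in pair $e$. Balanced ternary expansions are unique, so this gives every $\epsilon_e$. The step uses $O(n/\log^2n)$ queries.

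We now know all differences $y_i-y_{i'}$, and they determine a nonconstant binary vector. The total number of queries is $K+O(n/\log^2n)$, and every step takes polynomial time.
\end{proof}

\section{Summary \& Future Work}
We have extended the count of labelings compatible with one AUC value to $k$ values. For random guesses the single-query fractions multiply, with an error that vanishes for $k=o(\sqrt n)$ as long as the predicted count is large. The formula locates the point at which the labeling becomes unique. Adaptive guesses do not change this point to first order, and $(2/3+o(1))n/\log_2n$ queries are necessary and sufficient to recover every labeling.

Unlike the single-query bijection, Theorem \ref{thm:main} is asymptotic, and it requires at least $(\log n)^3$ examples in each class. We do not know the exact correction factor when $k$ is of order $\sqrt n$ or larger, or whether the factor $\sqrt{\log n}$ in Theorem \ref{thm:adaptive} is needed. It would also be useful to find an efficient attack that meets the bound $\kappa$ for unbalanced classes, and to treat oracles that round their answers.

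\end{document}
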